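# The limits of near convexity in the testing of strategic experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal offers a contract to an expert who claims to know the process generating a sequence of outcomes from a finite set. Payments are bounded and the expert has discount factor $\beta<1$. Al-Najjar and Sandroni (2013) showed that no contract screens informed from uninformed experts if the class of permitted processes contains the equal-weight mixture of any two of its members. We determine what survives when these mixtures are only within $\varepsilon$ of the class, in discounted total variation.

With stakes normalized to one, we compute the largest screening margin over all such classes up to $O(\varepsilon)$, uniformly in $\beta$. As $\varepsilon\to0$, it vanishes if and only if $\varepsilon/(1-\beta)\to0$. For subclasses of any given convex class, we characterize the largest margin up to absolute constants by a shattering dimension. For subclasses of the mixtures of i.i.d. processes or of Markov chains, with $d$ free parameters, it is asymptotic to $\min\{1,\varepsilon d\log_2(\ln(1/\varepsilon)/\sqrt{1-\beta})\}$ as $\varepsilon\to0$, uniformly in $\beta\ge1/2$.

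## 1. Introduction

A person who pays for a theory would like to know whether its author knows anything. Data may not settle the matter, because an author who knows nothing can choose his theory with the test in mind.

In the standard model, a principal, Alice, asks a purported expert, Bob, to name a stochastic process from a given class. She pays him according to his announcement and the outcomes that follow. She wants terms that attract Bob if he knows the true process and deter him if he knows only the class. Olszewski and Sandroni (2007) showed that such terms do not exist when every process is permitted, and Olszewski and Sandroni (2009) obtained impossibility results for closed convex classes. Al-Najjar et al. (2010) found a screening test for a convex class that is not closed, but it needs unbounded data. Al-Najjar and Sandroni (2013) then isolated two conditions that rule out screening by bounded contracts. Bob discounts the future, and the class is *near convex*: it contains the midpoint of any two of its members.

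We ask how far the second condition can be weakened. Theories that are rounded or simplified after being combined will satisfy it only approximately. We call a class *$\varepsilon$-near convex* if every midpoint is within $\varepsilon$ of the class.

This condition has a direct economic meaning. Consider an expert who lacks one bit of information: he has narrowed the truth down to two equally likely processes. A class is $\varepsilon$-near convex exactly when no contract with unit stakes holds such an expert more than $\varepsilon$ below the payoff guaranteed to informed experts. Our question is how well Alice can screen an expert who knows nothing, given that she can hardly screen one who lacks a single bit.

The answer depends on Bob's patience. Proposition 1 computes the largest screening margin, up to $O(\varepsilon)$, as an explicit function of $\varepsilon/\ln(1/\beta)$ and the number of outcomes. The impossibility theorem holds approximately when $\varepsilon$ is small relative to $1-\beta$. It can fail almost completely when $\varepsilon$ is large relative to $1-\beta$. With two outcomes, $\varepsilon=0.01$ and $\beta=0.999$, there is a class on which the margin exceeds 93 percent of the stakes.

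One may suspect that this requires unusual processes. Proposition 2 therefore confines all theories to an arbitrary convex class and determines the largest margin up to absolute constants. Proposition 3 obtains exact asymptotics, as $\varepsilon\to0$ with $\beta\ge1/2$, for mixtures of i.i.d. processes and mixtures of Markov chains. Nearly perfect screening is possible inside these De Finetti classes too. However, it requires a horizon $1/(1-\beta)$ that is exponential in $1/\varepsilon$, and we identify the exponent.

The closest work on testing is Pomatto (2021). Without discounting, he characterizes testable classes by comparing their members with the forecasts of a Bayesian observer. Our Lemma 1 is a discounted version of that idea. It reduces our question to bounding the distance between a class and its convex hull when only midpoints are controlled.

That geometric problem goes back to Hyers and Ulam (1952). Dilworth et al. (1999) showed that in dimension $n$ the worst distance is $\varepsilon(\log_2n+O(1))$. For bounded sets in B-convex spaces it is $O(\varepsilon\log(1/\varepsilon))$; see Dilworth et al. (2000), who credit Bruck, Casini and Papini, and Larsson. The latter paper also builds nearly extremal sets from the entropy function, including sets of small diameter in $\ell_1^n$, and shows that no such bound holds in general normed spaces.

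These results concern the surrounding space. The space relevant to discounted contracts is infinite-dimensional and is not B-convex, so their upper bounds do not directly apply. Proposition 2 instead gives matching bounds for each convex set separately, and its proof works for bounded convex sets in any normed space. Propositions 1 and 3 supply the leading constants and the dependence on patience. Other borrowed techniques are credited where they are used.

Section 2 sets out the model and Section 3 states the results. Section 4 offers concluding remarks. The proofs are collected in Section 5.

## 2. Basic definitions

Outcomes lie in a finite set $S$ with $q\ge2$ elements. We write $\log$ for the logarithm to base 2 and put $b=\log q$. Let $\Omega=S^\infty$ be the set of paths, and let $C(s_t)$ be the cylinder of paths beginning with $s_t\in S^t$. A *process* is an element of $\Delta(\Omega)$, the set of probability measures on $\Omega$. A *class* is a nonempty set of processes.

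Fix $\beta\in(0,1)$ and let $\lambda_t=(1-\beta)\beta^{t-1}$ for $t\ge1$. For a finite signed measure $\mu$, define
$$\|\mu\|_t=\frac12\sum_{s_t\in S^t}|\mu(C(s_t))|,\qquad \|\mu\|=\sum_{t\ge1}\lambda_t\|\mu\|_t .$$
We call $\|P-Q\|$ the *discounted total variation distance*. It is at most one, and it induces the weak\* topology on $\Delta(\Omega)$, which is compact. Note that $\|\mu\|_t$ is nondecreasing in $t$. We write $\operatorname{dist}(Q,\Theta)=\inf_{P\in\Theta}\|P-Q\|$, and $\operatorname{co}\Theta$ for the set of finite mixtures of members of $\Theta$.

**Definition 1.** A class $\Theta$ is *$\varepsilon$-near convex* if
$$\operatorname{dist}(0.5P_1+0.5P_2,\Theta)\le\varepsilon\quad\text{for all }P_1,P_2\in\Theta .$$

### 2.1. Contracts

Bob announces $P\in\Theta$ at period zero. On the path $s$, with initial segments $s_t$, he receives
$$U_P(s)=u(P,\varnothing)+\sum_{t\ge1}\beta^tu(P,s_t).$$
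A *contract with unit stakes* has bounded initial transfers $u(P,\varnothing)$ and satisfies $0\le u(P,s_t)\le(1-\beta)/\beta$ for $t\ge1$. The part of Bob's payoff that depends on the data then lies in $[0,1]$. Every contract with uniformly bounded payments takes this form after a change of origin and unit.

An informed expert announces the true process. An uninformed expert draws his announcement from some $\zeta\in\Lambda(\Theta)$, the set of finitely supported lotteries on $\Theta$, and evaluates it under the least favorable process. Their guaranteed payoffs are
$$I(U)=\inf_{P\in\Theta}E^PU_P,\qquad W(U)=\sup_{\zeta\in\Lambda(\Theta)}\ \inf_{P\in\Theta}E^\zeta E^PU .$$

**Definition 2.** The *screening margin* of $\Theta$ is
$$\operatorname{mar}(\Theta)=\sup_U\,[I(U)-W(U)],$$
where $U$ ranges over contracts with unit stakes. For a convex class $K$, let
$$\Gamma_K(\varepsilon,\beta)=\sup\{\operatorname{mar}(\Theta):\Theta\subseteq K\text{ is }\varepsilon\text{-near convex}\}.$$

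If the informed expert accepts a contract at every participation cost up to $\bar c$, then the uninformed expert accepts it at every cost below $\bar c-\operatorname{mar}(\Theta)$. A screening contract in the sense of Al-Najjar and Sandroni exists exactly when the margin is positive.

The following version of the fat-shattering dimension measures the richness of $K$.

**Definition 3.** Processes $P_1,\dots,P_n$ are *$\delta$-separated* if
$$\Big\|\sum_ia_iP_i\Big\|\ge\frac\delta2\sum_i|a_i|\quad\text{whenever }\sum_ia_i=0 .$$
Let $r_K(\delta)$ be the largest size of a $\delta$-separated family in $K$.

Equivalently, however the family is split into two groups, every mixture of one group is at distance at least $\delta$ from every mixture of the other. The number $r_K(\delta)$ depends on $\beta$. For $\delta>0$ it is finite, by compactness.

## 3. Main results

For $\eta>0$, let
$$\Phi(\eta)=1-\max_{y\ge0}\,(1-\eta y)(1-e^{-y}).$$

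**Proposition 1.** *Let $K$ be a convex class containing all processes with finite support, such as $\Delta(\Omega)$. For all $\varepsilon,\beta\in(0,1)$,*
$$\Phi\Big(\frac{\varepsilon b}{\ln(1/\beta)}\Big)-4\varepsilon\ \le\ \Gamma_K(\varepsilon,\beta)\ \le\ \Phi\Big(\frac{\varepsilon b}{\ln(1/\beta)}\Big)+(b+2)\varepsilon .$$
*The lower bound holds for the margin of a class $\Theta_\varepsilon\subseteq K$ that does not depend on $\beta$ and is $\varepsilon$-near convex even in undiscounted total variation. This class also satisfies*
$$\operatorname{mar}(\Theta_\varepsilon)\ge1-(1-\beta)(2+1/\varepsilon).$$

Letting $\varepsilon\to0$ in the upper bound recovers the theorem of Al-Najjar and Sandroni. The last inequality shows that no fixed tolerance $\varepsilon>0$ preserves any nontrivial bound for all discount factors.

**Corollary 1.** *Fix $S$ and let $K$ be as in Proposition 1.*

*(a) For fixed $\beta$, as $\varepsilon\to0$,*
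$$\Gamma_K(\varepsilon,\beta)\sim\frac{\ln q}{\ln(1/\beta)}\,\varepsilon\log\frac1\varepsilon .$$

*(b) Along any sequence $(\varepsilon,\beta)$ with $\varepsilon\to0$, we have $\Gamma_K\to0$ if and only if $\varepsilon/(1-\beta)\to0$, and $\Gamma_K\to1$ if and only if $\varepsilon/(1-\beta)\to\infty$.*

So, even at a fixed discount factor, the margin is not bounded by a constant multiple of $\varepsilon$. The next result allows any convex restriction on theories.

**Proposition 2.** *For a convex class $K$, let*
$$\Psi_K(\varepsilon,\beta)=\sup_{\delta>0}\ \min\{\delta,\ \varepsilon\log r_K(\delta)\}.$$
*There is an absolute constant $C_0$ such that, for every $S$, every convex class $K$ and all $\varepsilon,\beta\in(0,1)$,*
$$\tfrac1{12}\Psi_K(\varepsilon,\beta)\le\Gamma_K(\varepsilon,\beta)\le C_0\Psi_K(\varepsilon,\beta).$$

For the two leading De Finetti classes we can remove the gap between the constants.

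**Proposition 3.** *Fix $S$. Let $K$ be either the class of mixtures of i.i.d. processes, with $d=q-1$, or the class of mixtures of time-homogeneous Markov chains, with $d=q(q-1)$. As $\varepsilon\to0$, uniformly in $\beta\in[1/2,1)$,*
$$\Gamma_K(\varepsilon,\beta)=(1+o(1))\min\Big\{1,\ \varepsilon d\log\frac{\ln(1/\varepsilon)}{\sqrt{1-\beta}}\Big\}.$$

At a fixed discount factor, the margin in these classes is of order $\varepsilon\log\log(1/\varepsilon)$. If instead $1/(1-\beta)=2^{x/\varepsilon}$ for a fixed $x>0$, it converges to $\min\{1,dx/2\}$. Nearly perfect screening thus becomes possible exactly at $x=2/d$.

### 3.1. Intuition behind the proofs

By the minimax theorem, the uninformed expert does well if he can imitate every mixture of permitted processes. He can assemble a mixture of $N$ processes in about $\log N$ rounds of taking midpoints, losing at most $\varepsilon$ per round. To match the first $T$ periods he needs at most $q^T$ processes. He therefore keeps accuracy about $1-\varepsilon bT$ on periods of total weight $1-\beta^T$. Optimizing $T$ gives $\Phi$.

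To show that he can do no better, we build a class in which each round of mixing diverts probability $\varepsilon$ to a recognizable path. Simple theories in this class cover few paths. Complex theories put most of their weight on the recognizable path. Neither kind resembles a diffuse belief that excludes that path.

Inside a smaller class $K$, the number of components Bob needs is at most polynomial in $r_K(\delta)$. This is precise enough for Proposition 2, since only its logarithm matters. In a $d$-parameter family, a contract can resolve about $\ell/\sqrt{1-\beta}$ values of each parameter with payoff differences exponentially small in $\ell$. Taking $\ell$ of order $\ln(1/\varepsilon)$ explains Proposition 3.

## 4. Conclusion

Discounting and near convexity must be weighed against each other. In the worst case, a failure of near convexity is paid for once for every bit needed to select a component of Bob's mixture. Without restrictions on theories, the number of bits grows linearly with his horizon. For mixtures of i.i.d. or Markov processes it grows logarithmically, which makes the impossibility theorem much more robust there. Our bounds concern the most favorable $\varepsilon$-near convex class for Alice; a particular class may have a smaller margin.

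## 5. Proofs

Besides textbook facts, we use two published theorems. We state the first in the special case that we need.

**Theorem 5.1 (Fan, 1953).** *Let $X$ be a compact convex subset of a normed space and $Y$ a convex set. If $G:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_YG=\sup_Y\min_XG$.*

**Theorem 5.2 (Mendelson and Vershynin, 2003, Theorem 3).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $v_1,\dots,v_k$ lie in the unit ball of a Banach space, and suppose that $E\|\sum_i\sigma_iv_i\|\ge\theta k$, where $\theta>0$ and the $\sigma_i$ are independent uniform signs. Then there is a set $J$ of at least $c_0\theta^2k$ indices such that $\|\sum_{i\in J}a_iv_i\|\ge c_0\theta\sum_{i\in J}|a_i|$ for all real $a_i$.*

**Lemma 1.** *For every class $\Theta$ and every process $Q$,*
$$\sup_U\Big[I(U)-\sup_{P\in\Theta}E^QU_P\Big]=\operatorname{dist}(Q,\Theta).\tag{5.1}$$
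*Moreover, $\operatorname{mar}(\Theta)=\sup_{Q\in\operatorname{co}\Theta}\operatorname{dist}(Q,\Theta)$. The supremum is unchanged if $\operatorname{co}\Theta$ is replaced by its closure.*

**Proof.** With unit stakes, $|E^PU_P-E^QU_P|\le\|P-Q\|$. Hence $E^QU_P\ge I(U)-\|P-Q\|$, which gives one inequality in (5.1).

For the other, pay $(1-\beta)/\beta$ at $s_t$ if $P(C(s_t))>Q(C(s_t))$, and zero otherwise. Choose the initial transfer so that $E^PU_P=0$. Then $I(U)=0$ and $E^QU_P=-\|P-Q\|$.

Let $X$ be the closure of $\operatorname{co}\Theta$. Expected payoffs are affine and continuous in the true process, so their infimum over $\Theta$ equals their minimum over $X$. Theorem 5.1 gives
$$W(U)=\min_{Q\in X}\sup_{P\in\Theta}E^QU_P.$$
By (5.1), $\operatorname{mar}(\Theta)=\sup_{Q\in X}\operatorname{dist}(Q,\Theta)$. Continuity of the distance completes the proof. $\square$

Taking $Q=0.5P_1+0.5P_2$ in (5.1) gives the one-bit interpretation stated in the introduction.

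The next lemma follows from Dilworth et al. (1999, Theorem 2.3). We include a short proof using the binary trees of Knuth and Yao (1976).

**Lemma 2.** *If $\Theta$ is $\varepsilon$-near convex and $Q$ is a mixture of at most $N$ of its members, then $\operatorname{dist}(Q,\Theta)\le\varepsilon(\log N+2)$.*

**Proof.** The function $g=\operatorname{dist}(\cdot,\Theta)$ is continuous. By the triangle inequality, for any processes $Q_1,Q_2$,
$$g(0.5Q_1+0.5Q_2)\le0.5g(Q_1)+0.5g(Q_2)+\varepsilon .$$
By continuity we may assume that the weights of $Q$ are dyadic rationals. Expanding them in binary gives $Q=\sum_i2^{-k_i}P_i$, where each of the $N$ processes occurs at most once with each exponent.

Since $\sum_i2^{-k_i}=1$, the terms can be placed at the leaves of a full binary tree, with term $i$ at depth $k_i$. Applying the inequality at each internal node gives
$$g(Q)\le\varepsilon\sum_ik_i2^{-k_i}=\varepsilon\sum_{k\ge0}\sum_{i:k_i>k}2^{-k_i}\le\varepsilon\sum_{k\ge0}\min\{1,N2^{-k}\}.$$
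If $N=2^jz$ with $1\le z<2$, the last sum is $j+1+z\le\log N+2$. $\square$

We now define our first example. Given a class $X$ and a process $Z$, put
$$\alpha_k=\max\{0,1-\varepsilon k\}.$$
Let $\Theta_\varepsilon(X,Z)$ consist of all finite sums
$$P=\sum_i2^{-k_i}\big[\alpha_{k_i}P_i+(1-\alpha_{k_i})Z\big],\tag{5.2}$$
where $P_i\in X$, repetitions are allowed, and the $k_i$ are nonnegative integers with $\sum_i2^{-k_i}=1$.

**Lemma 3.** *The class $\Theta_\varepsilon(X,Z)$ contains $X$ and is $\varepsilon$-near convex in undiscounted total variation, hence for every $\beta$. If a convex class $K$ contains $N+1\ge2$ processes that are $\delta$-separated, then*
$$\Gamma_K(\varepsilon,\beta)\ge\delta\min\{1-\varepsilon,\ \varepsilon\log(\varepsilon N)\}.$$

**Proof.** A single term with $k_1=0$ gives any member of $X$. Given two sums (5.2), join their lists of terms and increase every $k_i$ by one. The result belongs to the class. It is obtained from the midpoint by moving total weight at most $\varepsilon$ to $Z$, because $0\le\alpha_k-\alpha_{k+1}\le\varepsilon$.

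For the second claim, let $Z$ be one of the separated processes, $X$ the other $N$, and $Q$ the uniform mixture of $X$. View $Q$ and the process $P$ in (5.2) as probability vectors on these $N+1$ processes. The sum of their coordinatewise minima is at most
$$\sum_i\min\{2^{-k_i}\alpha_{k_i},1/N\}\le\sup_k\min\{\alpha_k,2^k/N\}\le\max\{\varepsilon,\ 1-\varepsilon\log(\varepsilon N)\}.$$
The last step distinguishes $2^k\le\varepsilon N$ from $2^k>\varepsilon N$. By separation, $\|P-Q\|$ is at least $\delta$ times one minus this quantity. Apply Lemma 1. $\square$

**Proof of Proposition 1.** Put
$$V=\max_{x\ge0}(1-\varepsilon bx)(1-\beta^x)=1-\Phi\big(\varepsilon b/\ln(1/\beta)\big).$$

*Upper bound.* Let $\Theta$ be $\varepsilon$-near convex, $Q\in\operatorname{co}\Theta$ and $T\ge1$. By Carathéodory's theorem, some mixture $Q'$ of at most $q^T$ members of $\Theta$ agrees with $Q$ on the first $T$ periods. Since $\|\cdot\|_t$ is nondecreasing in $t$, every $P\in\Theta$ satisfies
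$$\|P-Q\|\le\sum_{t\le T}\lambda_t\|P-Q'\|_t+\beta^T\le(1-\beta^T)\|P-Q'\|+\beta^T .$$
Lemmas 1 and 2 give
$$1-\operatorname{mar}(\Theta)\ge(1-\beta^T)\big(1-\varepsilon(bT+2)\big).$$
Take $T=\lceil x\rceil$, where $x\in(0,1/(\varepsilon b))$ attains $V$. The right side is then at least $V-(b+2)\varepsilon$.

*Lower bound.* Label one outcome $0$. Let $Z$ be the point mass on $(0,0,\dots)$, and let $X$ be the set of point masses on paths whose first outcome is not $0$. Put $\Theta_\varepsilon=\Theta_\varepsilon(X,Z)\subseteq K$.

Under $Q$, let outcomes be independent, the first uniform on $S\setminus\{0\}$ and the others uniform on $S$. Then $Q$ is in the closure of $\operatorname{co}X$. It gives probability at most $2^{1-bt}$ to each history of length $t$, and probability zero to histories that begin with $0$. For $P$ as in (5.2),
$$1-\|P-Q\|_t=\sum_{s_t}\min\{P(C(s_t)),Q(C(s_t))\}\le\sum_i2^{-k_i}\min\{\alpha_{k_i},2^{k_i+1-bt}\}.$$
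By Lemma 1,
$$1-\operatorname{mar}(\Theta_\varepsilon)\le\max_{0\le k<1/\varepsilon}G_k,\qquad G_k=\sum_{t\ge1}\lambda_t\min\{\alpha_k,2^{k+1-bt}\}.$$
Since $\lambda_t\le1-\beta$ and $b\ge1$, we have $G_k\le(1-\beta)(k+2)$. This proves the last assertion of the proposition.

It remains to show that $G_k\le V+4\varepsilon$. Write $\alpha=\alpha_k=1-\varepsilon k>0$ and $x(y)=(k+1+\log(1/y))/b$. By Jensen's inequality,
$$G_k=\int_0^\alpha\sum_{t\le x(y)}\lambda_t\,dy\le\int_0^\alpha(1-\beta^{x(y)})\,dy\le\alpha(1-\beta^{\bar x}),$$
where $\bar x=(k+\log(2e/\alpha))/b$ is the mean of $x(y)$ over $(0,\alpha)$. Put $\theta=\varepsilon\log(2e/\alpha)$, so that $\varepsilon b\bar x=1-\alpha+\theta$.

If $\alpha\ge1/2$, then
$$G_k\le(1-\varepsilon b\bar x+\theta)(1-\beta^{\bar x})\le V+\theta\le V+\varepsilon\log(4e).$$
If $\alpha<1/2$, concavity of $x\mapsto1-\beta^x$ gives
$$G_k\le\alpha(1-\beta^{k/b})\Big(1+\frac\theta{1-\alpha}\Big)\le V+2\alpha\theta\le V+\varepsilon\log(4e),$$
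because $\alpha\log(2e/\alpha)$ is increasing on $(0,1)$. Finally, $\log(4e)<4$. $\square$

**Proof of Corollary 1.** We have
$$\Phi(\eta)=\min_{y\ge0}\,[e^{-y}+\eta y(1-e^{-y})].$$
Taking $y=\ln(1/\eta)$ gives $\Phi(\eta)\le\eta+\eta\ln(1/\eta)$ for $\eta<1$. For small $\eta$, let $y_0=\ln(1/\eta)-\ln\ln(1/\eta)$. The bracket is at least $\eta\ln(1/\eta)$ when $y\le y_0$, and at least $\eta y_0(1-e^{-y_0})$ when $y\ge y_0$. Hence $\Phi(\eta)\sim\eta\ln(1/\eta)$ as $\eta\to0$, and (a) follows.

The function $\Phi$ is nondecreasing and takes values in $(0,1)$. Also $\Phi(\eta)\ge1-1/(4\eta)$, since $1-e^{-y}\le y$. Thus $\Phi(\eta)\to0$ exactly when $\eta\to0$, and $\Phi(\eta)\to1$ exactly when $\eta\to\infty$. Part (b) follows because
$$0\le\frac1{1-\beta}-\frac1{\ln(1/\beta)}\le1.\qquad\square$$

Our second example adapts the entropy graph of Dilworth et al. (2000, Theorems 3.1 and 4.1) so that it fits inside a prescribed convex set.

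**Lemma 4.** *Suppose that a convex class $K$ contains $2n\ge4$ processes that are $\delta$-separated, and that $\varepsilon\log n\le\delta/2$. Then*
$$\Gamma_K(\varepsilon,\beta)\ge\frac{\varepsilon(\log n-1)}{1+4\varepsilon(\log n)/\delta}.$$

**Proof.** Take two of these processes, $Z$ and $Z'$, and put $v=(Z'-Z)/\|Z'-Z\|$. Let $f$ be a linear functional of norm one with $f(v)=1$. Order the family so that $f(P_1)\le\dots\le f(P_{2n})$. For $i\le n$, choose $R_i$ on the segment from $P_i$ to $P_{n+i}$ with $f(R_i)=f(P_n)$. The $R_i$ are mixtures of disjoint pairs, so they are $\delta$-separated.

For a probability vector $w$ on $\{1,\dots,n\}$, with entropy $H(w)$ in bits, define
$$P(w)=\tfrac12\sum_iw_iR_i+\tfrac12Z+\varepsilon H(w)v .$$
This lies in $K$, because $2\varepsilon H(w)\le\delta\le\|Z'-Z\|$. The entropy of the midpoint of two vectors exceeds their average entropy by an amount between zero and one. Hence the class $\Theta$ of all $P(w)$ is $\varepsilon$-near convex.

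Averaging $P(w)$ over the $n$ unit vectors shows that $Q=\frac1{2n}\sum_iR_i+\frac12Z$ belongs to $\operatorname{co}\Theta$. Fix $w$, and put
$$D=\|P(w)-Q\|,\qquad \nu=\tfrac12\sum_i|w_i-1/n|.$$
Applying $f$ gives $D\ge\varepsilon H(w)$. Separation gives $\delta\nu/2\le D+\varepsilon H(w)\le2D$.

Couple $w$ with the uniform distribution so that the two draws differ with probability $\nu$. Fano's inequality gives $\log n\le H(w)+1+\nu\log n$. Therefore
$$D\ge\varepsilon(\log n-1)-\frac{4D}{\delta}\,\varepsilon\log n .$$
Rearrange and apply Lemma 1. $\square$

The next lemma is a tool for the upper bound. It combines a standard maximal-determinant argument with Maurey's sampling method (Pisier, 1981) and Theorem 5.2. See Ivanov and Kadets (2026) for related approximate Carathéodory and Radon theorems.

**Lemma 5.** *Let $K$ be convex, $X\subseteq K$ finite and $r=r_K(\delta)$. Every $Q\in\operatorname{co}X$ is within $2\delta/c_0$ of a mixture of at most $(r+1)^6$ members of $X$.*

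**Proof.** Let $B=\operatorname{co}X-Q$, and work in its finite-dimensional span. No $r+1$ vectors $v_j\in B$ satisfy
$$\Big\|\sum_ja_jv_j\Big\|\ge\delta\sum_j|a_j|\quad\text{for all real }a_j,\tag{5.3}$$
since the processes $Q+v_j$ would be $\delta$-separated.

Put $\rho=(r+1)^2\delta$. Maximize
$$\rho^{-m}\,\big|\det(f_i(v_j))_{i,j\le m}\big|$$
over $0\le m\le r+1$, vectors $v_j\in B$ and functionals $f_i$ of norm at most one. The value for $m=0$ is one. Fix a maximizer, with matrix $A$.

By maximality, every cofactor of $A$ has absolute value at most $|\det A|/\rho$. The entries of $A^{-1}$ are thus bounded by $1/\rho$, and
$$\sum_j|a_j|\le\frac{m^2}\rho\Big\|\sum_ja_jv_j\Big\|.$$
If $m=r+1$, this is (5.3). Hence $m\le r$.

Suppose that $v\in B$ and $f_i(v)=0$ for all $i\le m$. Appending $v$ and a norming functional for it multiplies the determinant by $\|v\|$. By maximality, $\|v\|\le\rho$.

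Consider the polytope of probability vectors on $X$ whose mixture $Y$ satisfies $f_i(Y-Q)=0$ for all $i\le m$. It contains the weights of $Q$, and each vertex has at most $r+1$ nonzero entries. So $Q=EY$ for a random process $Y$ that is always a mixture of at most $r+1$ members of $X$ and satisfies $\|Y-Q\|\le\rho$.

Take $k=(r+1)^5$ independent copies $Y_1,\dots,Y_k$. For every realization,
$$E_\sigma\Big\|\sum_i\sigma_i(Y_i-Q)\Big\|\le\frac{k\delta}{c_0}.$$
Otherwise Theorem 5.2, applied to $(Y_i-Q)/\rho$ with $\theta=\delta/(c_0\rho)$, would give at least $c_0\theta^2k\ge r+1$ vectors satisfying (5.3). By symmetrization,
$$E\Big\|\frac1k\sum_iY_i-Q\Big\|\le\frac{2\delta}{c_0}.$$
Some realization of this average is the required mixture. $\square$

**Proof of Proposition 2.** Both sides vanish if $K$ is a singleton, so assume that it is not.

*Lower bound.* Fix $\delta$ with $r=r_K(\delta)\ge2$. By convexity, $K$ contains two processes at distance $\min\{2\varepsilon,\delta\}$. They form an $\varepsilon$-near convex class with margin $\min\{\varepsilon,\delta/2\}$. If $r\le7$, this is at least $\frac13\min\{\delta,\varepsilon\log r\}$.

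If $r\ge8$, put $n=\lfloor r/2\rfloor$, so that $\log n\ge\max\{2,\frac12\log r\}$. Apply Lemma 4 with $\varepsilon'=\min\{\varepsilon,\delta/(2\log n)\}$. Since $\Gamma_K$ is nondecreasing in $\varepsilon$,
$$\Gamma_K(\varepsilon,\beta)\ge\tfrac16\varepsilon'\log n\ge\tfrac1{12}\min\{\delta,\varepsilon\log r\}.$$

*Upper bound.* Write $\Psi=\Psi_K(\varepsilon,\beta)$. Families of two processes show that $\Psi\ge\min\{\operatorname{diam}K,\varepsilon\}$. If $\operatorname{diam}K\le\varepsilon$, then $\Gamma_K\le\operatorname{diam}K\le\Psi$.

Otherwise $\varepsilon\le\Psi$. Take $\delta=2\Psi$ and $r=r_K(\delta)$. The definition of $\Psi$ forces $\varepsilon\log r\le\Psi$. Lemmas 1, 2 and 5 give
$$\Gamma_K(\varepsilon,\beta)\le\frac{2\delta}{c_0}+\varepsilon\big(6\log(r+1)+2\big)\le\Big(\frac4{c_0}+14\Big)\Psi.\qquad\square$$

From now on, $K$ and $d$ are as in Proposition 3, $\beta\ge1/2$, and constants depend only on $q$. Put
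$$\tau=\frac1{1-\beta},\qquad L=d\log\big(\sqrt\tau\,\ln(1/\varepsilon)\big).$$
Note that $L\to\infty$ as $\varepsilon\to0$, uniformly in $\beta$. An i.i.d. process is described by one probability vector on $S$, and a Markov chain by $q$ such vectors and an initial state. We call these vectors *rows*.

The upper bound uses moment matching, a standard way to reduce the number of components of a mixture (see Ma et al., 2024, for Gaussian mixtures).

**Lemma 6.** *For small $\varepsilon$, uniformly in $\beta\ge1/2$, we have $\Gamma_K(\varepsilon,\beta)\le\varepsilon(L+O(\log L))$.*

**Proof.** Parametrize each row by $q-1$ angles:
$$\big(\cos^2\theta_1,\ \sin^2\theta_1\cos^2\theta_2,\ \dots,\ \sin^2\theta_1\cdots\sin^2\theta_{q-1}\big).$$
Every member of $K$ is a mixture of processes $P_{i,\theta}$, where $\theta\in[0,\pi/2]^d$ and $i$ is the initial state. In the i.i.d. case $i$ plays no role.

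Given sets $A_t\subseteq S^t$, let $g(i,\theta)=\sum_t\lambda_tP_{i,\theta}(A_t)$. Put $a=(8q\tau)^{-1/2}$ and allow complex angles with $|\operatorname{Im}\theta_j|\le a$. Since $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)$, the absolute values in each row sum to at most
$$\cosh(2a)^{q-1}\le e^{2qa^2}\le\kappa:=1+\frac1{2\tau}.$$
Hence $|P_{i,\theta}(A_t)|\le\kappa^t$. As $\sum_t\lambda_t\kappa^t\le3$, the series for $g$ converges uniformly on this region and $|g|\le3$ there.

The function $g(i,\cdot)$ is $2\pi$-periodic in each angle. Shifting contours bounds its Fourier coefficient at $k\in\mathbb Z^d$ by $3e^{-a|k|_1}$. Deleting the terms with $|k|_\infty>n$ therefore changes $g$, at real angles, by at most
$$3e^{-an/2}\sum_ke^{-a|k|_1/2}\le3e^{-an/2}(1+4/a)^d .$$
This is at most $\varepsilon/2$ for
$$n=\Big\lceil\frac2a\ln\frac{6(1+4/a)^d}{\varepsilon}\Big\rceil=O\big(\sqrt\tau\,\ln(1/\varepsilon)\ln(2\tau)\big).$$
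So every such $g$ is uniformly within $\varepsilon/2$ of a fixed real space $F$ of dimension at most $q(2n+1)^d$.

Let $\Theta\subseteq K$ be $\varepsilon$-near convex and $Q\in\operatorname{co}\Theta$. Fix a mixing measure for each component of $Q$. By Carathéodory's theorem, there is a mixture $Q'$ of at most $\dim F+1$ of these components whose mixing measure agrees with that of $Q$ on $F$.

Take $A_t=\{s_t:Q(C(s_t))>Q'(C(s_t))\}$. Then $\|Q-Q'\|$ is the difference between the two integrals of $g$, which is at most $\varepsilon$. By Lemmas 1 and 2,
$$\operatorname{mar}(\Theta)\le\varepsilon\big(\log(\dim F+1)+3\big)\le\varepsilon(L+O(\log L)).\qquad\square$$

**Lemma 7.** *There is a constant $C\ge1$ such that, for $\beta\ge1/2$:*

*(a) if $\varepsilon<1/C$ and $\varepsilon\sqrt\tau\ge1$, then $K$ contains $\lfloor\varepsilon\sqrt\tau\rfloor^d$ processes that are $(1-C\varepsilon)$-separated;*

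*(b) for every integer $\ell\ge1$, $K$ contains $(\lceil\sqrt\tau\rceil\ell)^d$ processes that are $e^{-C\ell}$-separated.*

**Proof.** Fix the initial state in the Markov case. Let $p\in[1/(2q),1/q]^d$ list the first $q-1$ entries of each row, and let $P_p$ be the resulting process. Every entry of every row is at least $1/(2q)$.

*Step 1: reduction to independent samples.* Generate the chain from independent i.i.d. sequences, one for each row. The $j$th departure from a state uses the $j$th draw from that state's row.

Let $N\ge1$ and $T=4qN+2$. The number of visits to a given state in periods $2,\dots,T-1$ stochastically dominates a binomial variable with mean $2N$. By Chernoff's bound, the first $T$ outcomes reveal the first $N$ draws of every row, except with probability at most $qe^{-N/4}$. In the i.i.d. case they always do.

Let $G$ be a finite set of parameters. Suppose that, for every choice of signs $(\sigma_p)_{p\in G}$, there is a statistic $\xi$ of those draws with $|\xi|\le1$ and $\sigma_pE_p\xi\ge\gamma$ for all $p\in G$. Replace $\xi$ by zero when the draws are not revealed. Given coefficients $a_p$, let $\sigma_p$ be their signs. Then
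$$2\Big\|\sum_pa_pP_p\Big\|_T\ge(\gamma-qe^{-N/4})\sum_p|a_p|.$$
Since $\|\cdot\|\ge\beta^{T-1}\|\cdot\|_T$, the processes $(P_p)_{p\in G}$ are $\delta$-separated with
$$\delta=\beta^{4qN+1}(\gamma-qe^{-N/4}).\tag{5.4}$$

*Step 2: locating a cube.* Given $n\ge1$, put $h=1/(4qn)$ and $m=h^{-2}$. Consider the $n^d$ cubes of side $h$ whose lower corners $c$ have coordinates in
$$\{1/(2q)+2hj:0\le j<n\}.$$
Distinct cubes are at distance at least $h$ in the maximum norm. Let $G$ consist of the $(n\ell)^d$ points $c+(h/\ell)j$, with $j\in\{1,\dots,\ell\}^d$.

Given an integer $J\ge1$, use the first $mJ$ draws of each row to select the cube nearest to the empirical frequencies. By Hoeffding's inequality, the wrong cube is selected with probability at most $2de^{-J/2}$.

For (a), take $\ell=1$, $n=\lfloor\varepsilon\sqrt\tau\rfloor$, $J=\lceil1/\varepsilon\rceil$ and $N=mJ$. Let $\xi$ be the sign assigned to the point of the selected cube. We may take $\gamma=1-4de^{-J/2}$. Also $4qN+1=O(\varepsilon\tau)$, so $\beta^{4qN+1}\ge1-O(\varepsilon)$. Since $N\ge J\ge1/\varepsilon$, (5.4) gives $\delta\ge1-O(\varepsilon)$.

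*Step 3: interpolating inside the cube.* For (b), take $n=\lceil\sqrt\tau\rceil$. After selecting a cube with corner $c$, use $d\ell$ further blocks of $m$ draws from each row, indexed by $(i,k)$ with $i\le d$ and $k\le\ell$. Let $\hat p_{ik}$ be the empirical frequency estimating $p_i$ in block $(i,k)$. Define
$$Y_{ik}=\frac{\ell(\hat p_{ik}-c_i)}h,\qquad R=\sum_{j\in\{1,\dots,\ell\}^d}\sigma_{c+(h/\ell)j}\prod_{i=1}^d\prod_{k\ne j_i}\frac{Y_{ik}-k}{j_i-k}.$$

Condition on the selected cube being correct, so that $p=c+(h/\ell)j^*$ for some $j^*$. The $Y_{ik}$ are independent, with means $j_i^*$ and variances at most $\ell^2/4$. Lagrange's interpolation formula gives $ER=\sigma_p$.

Each $Y_{ik}-k$ has $L^2$ norm at most $2\ell$. By independence and the triangle inequality,
$$(ER^2)^{1/2}\le\Big(\sum_{j=1}^\ell\frac{(2\ell)^{\ell-1}}{(j-1)!(\ell-j)!}\Big)^d=\Big(\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\Big)^d\le(4e)^{d\ell}.$$
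Put $M=(4e)^{2d\ell}$. Truncating $R$ to $[-M,M]$ changes its mean by at most $ER^2/(4M)\le1/4$.

Let $\xi$ be the truncated variable divided by $M$. Allowing for a wrong cube, we may take
$$\gamma=\frac3{4M}-4de^{-J/2}.$$
Choose $J=O(\ell)$ so that $4de^{-J/2}+qe^{-J/4}\le1/(4M)$. The number of draws per row is $N=m(J+d\ell)=O(\tau\ell)$. Since $\beta^\tau\ge1/4$ for $\beta\ge1/2$, (5.4) gives
$$\delta\ge\frac{\beta^{4qN+1}}{2M}\ge e^{-C\ell}.\qquad\square$$

**Proof of Proposition 3.** Lemma 6 and the bound $\Gamma_K\le1$ give $\Gamma_K\le(1+o(1))\min\{1,\varepsilon L\}$. For the reverse inequality we consider two cases. All estimates are uniform in $\beta\ge1/2$.

Suppose that $L\ge\varepsilon^{-1/4}$. Then $\varepsilon\sqrt\tau\to\infty$, and $N=\lfloor\varepsilon\sqrt\tau\rfloor^d-1$ satisfies
$$\log(\varepsilon N)=L-O(\log(1/\varepsilon))=(1-o(1))L .$$
Lemmas 3 and 7(a) give $\Gamma_K\ge(1-o(1))\min\{1,\varepsilon L\}$.

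Suppose instead that $L<\varepsilon^{-1/4}$. Take $\ell=\lfloor\ln(1/\varepsilon)/(2C)\rfloor$ in Lemma 7(b). The resulting family is $\delta$-separated with $\delta=\sqrt\varepsilon$. For $n=\lfloor(\lceil\sqrt\tau\rceil\ell)^d/2\rfloor$ we have
$$\log n=L+O(1),\qquad \frac{\varepsilon\log n}{\delta}=O(\varepsilon^{1/4}).$$
Lemma 4 gives $\Gamma_K\ge(1-o(1))\varepsilon L$. $\square$

## References

Al-Najjar, N., Sandroni, A., 2013. A difficulty in the testing of strategic experts. Mathematical Social Sciences 65, 5–9.

Al-Najjar, N., Sandroni, A., Smorodinsky, R., Weinstein, J., 2010. Testing theories with learnable and predictive representations. Journal of Economic Theory 145, 2203–2217.

Dilworth, S.J., Howard, R., Roberts, J.W., 1999. Extremal approximately convex functions and estimating the size of convex hulls. Advances in Mathematics 148, 1–43.

Dilworth, S.J., Howard, R., Roberts, J.W., 2000. On the size of approximately convex sets in normed spaces. Studia Mathematica 140, 213–241.

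Fan, K., 1953. Minimax theorems. Proceedings of the National Academy of Sciences 39, 42–47.

Hyers, D.H., Ulam, S.M., 1952. Approximately convex functions. Proceedings of the American Mathematical Society 3, 821–828.

Ivanov, G., Kadets, V., 2026. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093.

Knuth, D.E., Yao, A.C., 1976. The complexity of nonuniform random number generation. In: Traub, J.F. (Ed.), Algorithms and Complexity. Academic Press, 357–428.

Ma, Y., Wu, Y., Yang, P., 2024. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Mendelson, S., Vershynin, R., 2003. Entropy and the combinatorial dimension. Inventiones Mathematicae 152, 37–55.

Olszewski, W., Sandroni, A., 2007. Contracts and uncertainty. Theoretical Economics 2, 1–13.

Olszewski, W., Sandroni, A., 2009. Strategic manipulation of empirical tests. Mathematics of Operations Research 34, 57–70.

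Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé V. École Polytechnique.

Pomatto, L., 2021. Testable forecasts. Theoretical Economics 16, 129–160.
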